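\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem*{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Asymptotic theory for Bayesian Peaks-Over-Threshold inference:\\ from small bias to arbitrary thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

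\begin{abstract}
The Peaks-Over-Threshold method fits a generalised Pareto distribution to the $k$ largest of $n$ observations. The known Bernstein--von Mises theorems for its posterior concern one deterministic sequence $k$, small enough for the bias to be $O(k^{-1/2})$. We remove this restriction. For independent data with extreme value index $\gamma_0>-1/2$, and with no second-order condition, we find the total variation limit of the posterior simultaneously for all intermediate $k$, hence for any data-driven choice among them. The classical Gaussian limit always holds if $\gamma_0>0$. If $\gamma_0\le0$ it can fail, and we give a necessary and sufficient condition for it. When it fails along a deterministic sequence, the sample maximum fixes the fitted endpoint, credible intervals shrink by the factor $|\gamma_0|/(1+\gamma_0)$, and a Gamma limit appears if $\gamma_0<0$. For Gaussian data the classical limit holds for $k=n^s$ with $s<3/4$ and fails for $s>3/4$, whereas the earlier theory requires $k=O(\log^2n)$. We also obtain coverage probabilities and adaptive contraction rates.
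\end{abstract}

\section{Introduction}

\subsection{Statistical model and the role of the threshold}

Extreme value theory describes a distribution beyond the range in which it is well observed. Its main univariate tool is the Peaks-Over-Threshold (POT) method. This rests on the fact that the excesses over a high threshold are approximately generalised Pareto (GP) whenever the distribution lies in a max-domain of attraction \cite{BdH,Pickands}. The shape of the limit is the extreme value index $\gamma_0$.

The GP model is misspecified at every finite threshold. The size of the error is usually described by a second-order rate function $A$, and the number $k$ of excesses is required to satisfy $\sqrt kA(n/k)=O(1)$. This is a severe requirement. It excludes distributions without a second-order expansion, it allows only $O(\log^2n)$ excesses from a Gaussian sample, and it ignores that $k$ is chosen after looking at the data. Dropping it is delicate because the GP support depends on the parameter. A small bias can move the best-fitting endpoint below the largest observation, and there the likelihood is zero.

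\subsection{Objectives and contributions}

The asymptotic theory of the POT posterior is due to Dombry, Padoan and Rizzelli \cite{DPR}. Their main result (Theorem 2.8) gives $\sqrt k$-contraction and a Bernstein--von Mises (BvM) theorem for $\gamma_0>-1/2$, under the second-order condition with $\sqrt kA(n/k)\to\lambda\in\mathbb R$, and nominal coverage if $\lambda=0$. Carl, Padoan and Rizzelli extend it to mixing time series \cite{CPR25} and to weighted likelihoods for treatment effects \cite{CPR26}. The paper \cite{CPR25} also admits an ``unbiased first-order condition'' in place of the second-order one. In all these results $k$ is deterministic and the bias is $O(k^{-1/2})$, as in the frequentist theory of \cite{DFdH}. For unrestricted intermediate sequences, Zhou \cite{Zhou} proved that a consistent solution of the likelihood equations exists. We know of no result on the shape of the posterior in that generality.

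Our contributions are the following.
\begin{itemize}
\item[(i)] With no second-order condition and no bound on the bias, we obtain the contraction rate and the limit shape of the posterior, uniformly over all intermediate $k$ (Theorem \ref{thm:main}).
\item[(ii)] We give a necessary and sufficient condition for the classical BvM theorem, and describe the posterior when it fails (Theorem \ref{thm:main} and Corollary \ref{cor:det}).
\item[(iii)] For second-order tails we compute the range of $k$ in which the classical theorem holds (Theorem \ref{thm:second}). The conclusions of \cite[Theorem 2.8]{DPR} are a special case.
\end{itemize}
We treat independent observations and $\gamma_0>-1/2$ only, as in \cite{DPR}.

Several ingredients come from earlier work. Profiling the GP likelihood in the shape-to-scale ratio is classical \cite{Grimshaw}, as is the use of a penultimate parameter \cite{Smith}. Our global bounds follow the plan of \cite[Theorem 2.4]{DPR}, with a Wald-type consistency argument as in \cite{Dombry}. The BvM theorem for misspecified models \cite{KvdV} needs smoothness that the GP family lacks. Gamma limits at a fixed boundary of the parameter space were found by Bochkina and Green \cite{BG}; see also \cite{Brunel} for log-concave posteriors. Here the boundary is random. The main new step is to show that the log-likelihood stays strongly concave near $\gamma_0$ even when the fitted endpoint almost touches the sample maximum, and to identify its curvature there.

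\subsection{Workflow}

Section \ref{sec:pot} sets the notation and states the results on the likelihood and on the posterior. Section \ref{sec:second} specialises them to second-order tails and gives examples. The proofs are in the supplement, which follows Section \ref{sec:second}.

\section{The Peaks-Over-Threshold approach at arbitrary thresholds}\label{sec:pot}

\subsection{Background}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with distribution function $F_0$, order statistics $Y_{1,n}\le\dots\le Y_{n,n}$ and tail quantile function $U(t)=F_0^{\leftarrow}(1-1/t)$. Throughout, $F_0$ is in a domain of attraction with index $\gamma_0>-1/2$. That is, for a positive measurable function $a$,
\begin{equation}\label{eq:first}
z_t(x):=\frac{U(tx)-U(t)}{a(t)}\longrightarrow D(x):=\frac{x^{\gamma_0}-1}{\gamma_0},\qquad t\to\infty,\ x>0 .
\end{equation}
Formulas are read by continuity when a shape equals zero. We write $\gamma_\pm=\max(\pm\gamma_0,0)$.

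The GP log-density with parameter $\theta=(\gamma,\sigma)$ is
\[
\ell_\theta(z)=-\log\sigma-(1+1/\gamma)\log(1+\gamma z/\sigma)
\]
if $1+\gamma z/\sigma>0$, and $-\infty$ otherwise. The parameter space is $\Theta=(-1,\bar\gamma)\times(0,\infty)$, with $\gamma_0<\bar\gamma\le\infty$ fixed. At $\theta_0=(\gamma_0,1)$ the Fisher information $I$ satisfies
\[
I^{-1}=(1+\gamma_0)\begin{pmatrix}1+\gamma_0&-1\\-1&2\end{pmatrix}.
\]

Let $K_n$ be any non-empty deterministic set of integers with $\min K_n\to\infty$ and $\max K_n=o(n)$. For $k\in K_n$ put
\[
Z_i=\frac{Y_{n-i+1,n}-Y_{n-k,n}}{a(n/k)}\quad(1\le i\le k),\qquad L_k(\theta)=\frac1k\sum_{i=1}^k\ell_\theta(Z_i).
\]
The division by $a(n/k)$ only changes the unit in which $\sigma$ is measured. If arbitrarily large shapes are allowed, excesses very close to zero have to be controlled.

\begin{cond}\label{c:ties}
Either $\bar\gamma<\infty$, or $\min_{k\in K_n}k^{-1}\sum_{i=1}^k\log Z_i$ is bounded below in probability.
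\end{cond}

\begin{rem}\label{rem:ties}
With $\bar\gamma<\infty$ this asks nothing of $F_0$. The second alternative holds if $z_t(x)\ge c(x-1)^r$ for $x\in[1,2]$, large $t$ and some $c,r>0$. An example is an absolutely continuous $U$ with $tU'(t)/a(t)$ bounded away from zero.

Condition \ref{c:ties} is not listed in \cite{DPR}, but it follows from the global bound (11) used there, on letting $\sigma\to\infty$ and then $\gamma/\sigma\to\infty$. Some such assumption is needed even when the bias is negligible. Take $U(t)=\lceil t+t^{1/4}\rceil$ and $k=\lfloor n^{0.55}\rfloor$. Then $|A(t)|\asymp t^{-3/4}$ and $\sqrt kA(n/k)\to0$. Before rounding, $Y_{n-k+1,n}-Y_{n-k,n}=O_\PP(n/k^2)=o_\PP(1)$, while $Y_{n-k,n}$ is spread over a range of order $n/k^{3/2}\to\infty$. So $Z_k=0$ with probability tending to one. For the prior $1/\sigma$, the posterior density is then not integrable at $\sigma=0$ for any $\gamma\ge k$.
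\end{rem}

\subsection{Empirical log-likelihood process asymptotics}

Put $\tau=\gamma/\sigma$. For fixed $\tau$, the log-likelihood is stationary in $\sigma$ at $m_0(\tau)$, where it equals $p(\tau)-1$, with
\[
m_0(\tau)=\frac1k\sum_{i=1}^k\frac{\log(1+\tau Z_i)}{\tau},\qquad p(\tau)=-\log m_0(\tau)-\tau m_0(\tau).
\]
Let $\wh\theta_k=(\wh\gamma_k,\wh\sigma_k)$ maximise $L_k$ over $\Theta$, and let $\wh\tau_k=\wh\gamma_k/\wh\sigma_k$. The observed profile information for $\tau$ and its Fisher counterpart are
\[
J_k=-p''(\wh\tau_k),\qquad \iota=\frac1{(1+\gamma_0)^2(1+2\gamma_0)} .
\]

\begin{proposition}\label{prop:mle}
Assume Condition \ref{c:ties}. With probability tending to one, $\wh\theta_k$ exists and is unique for all $k\in K_n$. Moreover, $\max_{k\in K_n}\|\wh\theta_k-\theta_0\|=o_\PP(1)$ and $\min_{k\in K_n}J_k\ge\iota-o_\PP(1)$. If $\gamma_0>0$, then $\max_{k\in K_n}|J_k-\iota|=o_\PP(1)$.
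\end{proposition}

For $\gamma_0\le0$ the observed information can be much larger than $\iota$. To say when, consider a deterministic intermediate sequence, $K_n=\{k\}$. Write $Y_i=U(W_i)$ with $W_i$ standard Pareto, and let $t_k=W_{n-k,n}$. Given $t_k$, the normalised excesses are an ordered i.i.d.\ sample of
\[
Z(X)=\{U(t_kX)-U(t_k)\}/a(n/k),\qquad X\text{ standard Pareto}.
\]
Let $\kappa=k/\log k$. The \emph{penultimate parameter} $\theta^*=(\gamma^*,\sigma^*)$ is the maximiser of
\[
\theta\mapsto\EE\{\ell_\theta(Z(X\wedge\kappa))\mid t_k\}\quad\text{over }(-1,\gamma_0+1)\times(0,\infty).
\]
With probability tending to one it exists and is unique. It depends on the data only through $t_k$. The cap $\kappa$ lets the fitted support be shorter than the true one. With $\tau^*=\gamma^*/\sigma^*$, define
\[
\OO_n=\{1+\tau^*Z_1\le0\},\qquad N_n=k\,\PP(1+\tau^*Z(X)\le0\mid t_k).
\]
Thus $\OO_n$ is the event that the sample maximum overshoots the penultimate endpoint, and $\PP(\OO_n\mid t_k)=1-(1-N_n/k)^k$.

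\begin{theorem}\label{thm:dich}
Assume Condition \ref{c:ties} with $K_n=\{k\}$. Then
\[
(J_k-\iota)\one_{\OO_n^c}=o_\PP(1),\qquad J_k^{-1}\one_{\OO_n}=o_\PP(1).
\]
There are random vectors $\zeta_n$, independent of $t_k$, such that $\zeta_n\to\NN(0,I^{-1})$ in distribution and $\{\sqrt k(\wh\theta_k-\theta^*)-\zeta_n\}\one_{\OO_n^c}=o_\PP(1)$.
\end{theorem}

\subsection{Asymptotic theory of the posterior distribution}

Let $\pi$ be a prior density for the shape and the unnormalised scale. It may be improper, and it may depend on $n$, $k$ and the data. The posterior of the normalised parameter is
\[
\Upsilon_k(\dd\theta)\propto e^{kL_k(\theta)}\,w(\theta)\,\frac{\dd\gamma\,\dd\sigma}{\sigma},\qquad w(\theta)=\frac{\sigma\,\pi(\gamma,a(n/k)\sigma)}{\pi(\gamma_0,a(n/k))}.
\]

\begin{cond}\label{c:prior}
Each of the following holds for all $k\in K_n$, with probability tending to one.
\begin{itemize}
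\item[(a)] For every $\eta>0$ there is a fixed $\delta>0$ such that $|w(\theta)-1|<\eta$ when $\|\theta-\theta_0\|<\delta$.
\item[(b)] $w(\theta)\le\bar w(\gamma)$, for a fixed function $\bar w$ that is integrable on $(-1,0)$ and bounded on $(0,\infty)$.
\end{itemize}
\end{cond}

\begin{example}[Priors]
For $K_n=\{k\}$, every prior allowed in \cite[Condition 2]{DPR} satisfies Condition \ref{c:prior}. For any $K_n$, so does $\pi_{\rm sh}(\gamma)/\sigma$, if $\pi_{\rm sh}$ is positive and continuous at $\gamma_0$, integrable on $(-1,0)$ and bounded on $(0,\infty)$. This covers the uniform and Jeffreys priors on $\gamma>-1/2$.
\end{example}

We describe the posterior in the following coordinates, which are affine in $\theta$:
\begin{equation}\label{eq:TS}
T=\sqrt{kJ_k}\,(\gamma-\wh\tau_k\sigma),\qquad S=\sqrt k\Big(\sigma-\wh\sigma_k+\frac{\gamma-\wh\tau_k\sigma}{1+\gamma_0}\Big).
\end{equation}
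Let $\phi$ be the standard normal density. For $\omega\in[0,1]$, set $q_\omega=\phi$ if $\gamma_0\ge0$. If $\gamma_0<0$, put $\beta=1/|\gamma_0|-1$ and let $q_\omega$ be the probability density
\[
q_\omega(T)\propto\big(1+T\sqrt{\omega/\beta}\big)_+^{\beta}\exp\big\{-T\sqrt{\omega\beta}-(1-\omega)T^2/2\big\}.
\]
Then $q_0=\phi$, and under $q_1$ the variable $\beta+\sqrt\beta\,T$ is Gamma with shape $1/|\gamma_0|$. Finally, with $\|\cdot\|_{\rm TV}$ the supremum over Borel sets, let
\[
\omega_k=(1-\iota/J_k)_+,\qquad \Delta_k=\big\|\Upsilon_k-\NN(\wh\theta_k,I^{-1}/k)\big\|_{\rm TV}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:first} with $\gamma_0>-1/2$, and Conditions \ref{c:ties} and \ref{c:prior}. With probability tending to one, $\Upsilon_k$ is proper for all $k\in K_n$. Moreover:
\begin{itemize}
\item (Contraction rate) There is $R=R(\gamma_0)>0$ such that, for every $\varepsilon_n\to0$, with probability tending to one,
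\[
\Upsilon_k(\|\theta-\wh\theta_k\|>\varepsilon)\le5\exp(-Rk\varepsilon^2)\quad\text{for all }k\in K_n\text{ and }0<\varepsilon\le\varepsilon_n .
\]
\item (Limit shape) As $n\to\infty$,
\[
\max_{k\in K_n}\big\|\Upsilon_k\circ(T,S)^{-1}-q_{\omega_k}\otimes\phi\big\|_{\rm TV}=o_\PP(1).
\]
\item (Bernstein--von Mises) For any random $\wh k\in K_n$, we have $\Delta_{\wh k}=o_\PP(1)$ if and only if $J_{\wh k}=\iota+o_\PP(1)$. If $\gamma_0>0$, then $\max_{k\in K_n}\Delta_k=o_\PP(1)$.
\end{itemize}
\end{theorem}

\begin{rem}
For $\gamma_0\ge0$ the posterior is always asymptotically Gaussian, but for $\gamma_0=0$ its covariance need not be $I^{-1}/k$. For $\gamma_0<0$, the proof shows that $\omega_k$ is the share of the observed information supplied by the largest observation alone. The ratio $J_k/\wh\sigma_k^2$ does not depend on the unit of measurement. The criterion in the last item can therefore be examined on the data, by comparing this ratio with $(1+\wh\gamma_k)^{-2}(1+2\wh\gamma_k)^{-1}$.
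\end{rem}

For a deterministic sequence $k$, Theorem \ref{thm:dich} leaves only two regimes. Fix $\alpha\in(0,1)$. Let $\mathcal C_n$ be the equal-tailed $(1-\alpha)$-credible interval for $\gamma$, and $u_\alpha$ the standard normal $(1-\alpha/2)$-quantile.

\begin{corollary}\label{cor:det}
Under the assumptions of Theorem \ref{thm:main} with $K_n=\{k\}$:
\begin{itemize}
\item (Bernstein--von Mises) $\Delta_k=\one_{\OO_n}+o_\PP(1)$. Hence the classical theorem holds if and only if $N_n=o_\PP(1)$. On $\OO_n$, the distance from $\Upsilon_k$ to $\NN(c,I^{-1}/k)$ tends to one uniformly in the centre $c$, and the limit law of $(T,S)$ is $q_1\otimes\phi$.
\item (Length) $\sqrt k\,|\mathcal C_n|=2u_\alpha\{(1+\gamma_0)\one_{\OO_n^c}+|\gamma_0|\one_{\OO_n}\}+o_\PP(1)$.
\item (Coverage probability) If $N_n=o_\PP(1)$, then $\PP(\gamma^*\in\mathcal C_n)\to1-\alpha$. In that case $\PP(\gamma_0\in\mathcal C_n)\to1-\alpha$ if and only if $\sqrt k(\gamma^*-\gamma_0)=o_\PP(1)$.
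\end{itemize}
\end{corollary}

\section{Second-order tails}\label{sec:second}

\subsection{Asymptotic theory of the posterior distribution}

The criterion above becomes explicit under the usual second-order condition. We do not tie $k$ to the rate function.

\begin{cond}\label{c:second}
There is a function $A\to0$ of constant sign, with $|A|$ regularly varying of index $\rho\le0$, such that for all $x>0$
\[
\frac{z_t(x)-D(x)}{A(t)}\to K(x):=\int_1^xy^{\gamma_0-1}\int_1^yu^{\rho-1}\,\dd u\,\dd y .
\]
\end{cond}

\begin{theorem}\label{thm:second}
Assume Conditions \ref{c:ties}--\ref{c:second}. Then
\begin{equation}\label{eq:unifrate}
\max_{k\in K_n}\frac{\|\wh\theta_k-\theta_0\|}{\sqrt{\log\log k/k}+|A(n/k)|}=O_\PP(1).
\end{equation}
If $K_n=\{k\}$ and $A_n=A(n/k)$, the following also hold.
\begin{itemize}
\item (Contraction rate) If $\varepsilon_n\to0$ and $\varepsilon_n/(k^{-1/2}+|A_n|)\to\infty$, then
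\[
\Upsilon_k(\|\theta-\theta_0\|>\varepsilon_n)=O_\PP(e^{-Rk\varepsilon_n^2/4}).
\]
\item (Bernstein--von Mises) $\PP(\OO_n)\to0$ if $\gamma_0>0$, or if $k^rA_n=O(1)$ for some $r>\gamma_-$. If $\gamma_0<0$ and $\rho<0$, then
\[
\PP(\OO_n)=1-\exp\Big\{-k\Big(\frac{c_0\max(-A_n,0)}{|\gamma_0|}\Big)^{1/|\gamma_0|}\Big\}+o(1),\qquad
c_0=\frac{(1+\gamma_0)(1+2\gamma_0)\rho}{(1-\rho)(1+\gamma_0-\rho)(\gamma_0+\rho)} .
\]
If $\gamma_0=0$, put
\[
\Lambda_n=-\frac{A_n}{(1-\rho)^2}\,\frac{U(n)-U(n/k)}{a(n/k)} .
\]
Then $\PP(\OO_n)\to0$ if $\limsup\Lambda_n<1$, and $\PP(\OO_n)\to1$ if $\liminf\Lambda_n>1$.
\item (Coverage probability) If $\sqrt kA_n\to0$, then $\PP(\gamma_0\in\mathcal C_n)\to1-\alpha$.
\end{itemize}
\end{theorem}

\begin{rem}
When $\sqrt kA_n\to\lambda\in\mathbb R$, we may take $r=1/2$, and we recover the three conclusions of \cite[Theorem 2.8]{DPR}. That theorem centres the Gaussian at a one-step estimator, which is within $o_\PP(k^{-1/2})$ of $\wh\theta_k$ by \cite[Proposition 2.6]{DPR}. For $\gamma_0<0$ and $\rho<0$ the exact range of the classical limit is now known. It consists of all intermediate $k$ if $A>0$, and of those with $k^{|\gamma_0|}A_n\to0$ if $A<0$.
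\end{rem}

\begin{example}[Gaussian data]
Here $\gamma_0=\rho=0$, $U(t)\sim(2\log t)^{1/2}$, $a(t)\sim(2\log t)^{-1/2}$ and $A(t)\sim-1/(2\log t)$. The requirement $\sqrt kA_n=O(1)$ means $k=O(\log^2n)$. For $k=\lfloor n^s\rfloor$ we find $\Lambda_n\to(1-s)^{-1/2}-1$. So $\Delta_k\to0$ in probability for $s<3/4$, and $\Delta_k\to1$ for $s>3/4$. In the first range $\mathcal C_n$ covers $\gamma^*$ at the nominal level. In the second its length is $o_\PP(k^{-1/2})$.
\end{example}

\begin{example}[Beta data]
For the ${\rm Beta}(a_1,a_2)$ law with $a_1\ne1$ and $a_2>2$, we have $U(t)=1-ct^{-1/a_2}\{1+c't^{-1/a_2}+o(t^{-1/a_2})\}$, where $c'$ has the sign of $a_1-1$. Hence $\gamma_0=\rho=-1/a_2$ and $A(t)\sim2\gamma_0c't^{\gamma_0}$. The earlier theory covers $k=O(n^{2/(a_2+2)})$. If $a_1<1$, the classical limit holds for every intermediate $k$. If $a_1>1$, it holds exactly when $k=o(\sqrt n)$, and the Gamma limit holds when $k/\sqrt n\to\infty$.
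\end{example}

\subsection{Data-driven thresholds}

Uniformity in $k$ lets us insert a selection rule into the posterior. We use Lepski's rule \cite{Lepski}, which was applied to the Hill estimator in \cite{DK,BT}. Let $K_n=\{k:\log n\le k\le n/\log n\}$. Choose $C_n\to\infty$ with $C_n\le\log n$, put $r_n=(C_n\log\log n)^{1/2}$, and let
\[
\wh k=\max\{k\in K_n:\ |\wh\gamma_k-\wh\gamma_l|\le r_n/\sqrt l\ \text{ for all }l\in K_n,\ l\le k\}.
\]

\begin{corollary}\label{cor:adapt}
Assume Conditions \ref{c:ties}--\ref{c:second}, and $A(t)=O(t^{-s})$ for some unknown $s>0$. Then
\[
\Upsilon_{\wh k}\Big(|\gamma-\gamma_0|>C_n(\log\log n/n)^{s/(1+2s)}\Big)=o_\PP(1).
\]
\end{corollary}

Up to the factor $C_n$, which may diverge arbitrarily slowly, this is the optimal adaptive rate found for heavy tails by Carpentier and Kim \cite{CK}.

\appendix
\section{Supplement: proofs}

The letters $c,C$ denote positive constants that may change from line to line. Let $H$ be the GP law with parameter $\theta_0$, whose endpoint is $D(\infty)$. For $z\ge0$ with $1+\tau z>0$, and $j=0,1,2$, put
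\[
v=v(\tau,z)=\frac z{1+\tau z},\qquad f_j(\tau,z)=\int_0^z\frac{u^j\,\dd u}{(1+\tau u)^{j+1}}=\int_0^{v}\frac{y^j\,\dd y}{1-\tau y}.
\]
We will use the bounds
\begin{equation}\label{eq:f}
f_j\le v^jf_0,\qquad f_0\le z\{1+\log(1+v)\}\ \text{ if }\tau\ge-1,\qquad f_2\ge v^2\min(v,z)/3 .
\end{equation}
The second follows from $-y^{-1}\log(1-y)\le1-\log(1-y)$ on $(0,1)$ and $1/(1+\tau z)=1-\tau v$. The third follows from $1-\tau y\le\max(1,v/z)$ on $[0,v]$.

For a probability measure $P$ on $[0,\infty)$, let $L=P\ell_\theta$ and $m_j(\tau)=Pf_j(\tau,\cdot)$, and define $p$ as before. Derivatives of $L$ are taken in the coordinates $(\tau,\sigma)$. Since $m_j'=-(j+1)m_{j+1}$,
\begin{gather}
L=-\log\sigma-(\tau+1/\sigma)m_0,\qquad p'=m_1/m_0-m_0+\tau m_1,\label{eq:L}\\
\nabla L=\begin{pmatrix}(\tau+1/\sigma)m_1-m_0\\ m_0/\sigma^2-1/\sigma\end{pmatrix},\qquad
-\nabla^2L=\begin{pmatrix}2(\tau+1/\sigma)m_2-2m_1&m_1/\sigma^2\\ m_1/\sigma^2&2m_0/\sigma^3-1/\sigma^2\end{pmatrix}.\label{eq:hess}
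\end{gather}
Let $\bar f_j(x)=f_j(\gamma_0,D(x))=\int_1^x\{(1-y^{-\gamma_0})/\gamma_0\}^j\,\dd y/y$, and $\mu_j=\EE\bar f_j(X)$. Then
\[
\mu_0=1,\qquad\mu_1=\frac1{1+\gamma_0},\qquad\mu_2=\frac2{(1+\gamma_0)(1+2\gamma_0)} .
\]
For $P=H$, at $(\gamma_0,1)$, the log-likelihood equals $L_0=-1-\gamma_0$. There $-\nabla^2L$ equals the Fisher information in the coordinates $(\tau,\sigma)$, which is
\[
\wt I=\begin{pmatrix}\iota+\mu_1^2&\mu_1\\ \mu_1&1\end{pmatrix}.
\]

\subsection{Reduction to deterministic sequences}

Fix $0<\eta\le(1/2-\gamma_-)/10$ and put $\xi=\gamma_-+6\eta$. Then $\xi+4\eta\le1/2$.

\begin{lemma}\label{lem:potter}
Fix $b>1$. For all large $t$ and all $x\ge1$:
\begin{itemize}
\item[(a)] $z_t(bx)-z_t(x)\ge cx^{\gamma_0-\eta}$ and $z_t(x)\le Cx^{\gamma_++\eta}$. If $\gamma_0<0$, then $z_t(\infty)\to D(\infty)$.
\item[(b)] If $\gamma_0\le0$, then $1/z_t(x)-1/z_t(bx)\ge cx^{-\gamma_--3\eta}$.
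\item[(c)] If $\tau$ lies in a small fixed neighbourhood of $\gamma_0$ and $1+\tau z_t(bx)\ge0$, then at $(\tau,z_t(x))$ we have $f_0+f_1\le Cx^\xi$ and $f_2\le Cx^{2\xi}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $a$ is regularly varying with index $\gamma_0$. Potter's bounds \cite[Proposition B.1.9]{dHF} give $cx^{\gamma_0-\eta}\le a(tx)/a(t)\le Cx^{\gamma_0+\eta}$, for any $\eta>0$. The identity
\begin{equation}\label{eq:incr}
z_t(bx)-z_t(x)=z_{tx}(b)\,a(tx)/a(t)
\end{equation}
gives the lower bound in (a). Summing it over $x=1,b,b^2,\dots$ gives the rest of (a), and (b) follows from (a).

For (c) with $\gamma_0\le0$, part (b) gives $v=(\tau+1/z_t(x))^{-1}\le Cx^{\gamma_-+3\eta}$. Then $f_0\le Cx^{2\eta}$ by \eqref{eq:f}, and $f_j\le v^jf_0$ completes the argument. For $\gamma_0>0$, use $v\le1/\tau$ and $f_0\le C(1+\log x)$.
\end{proof}

Consider a sequence of probability measures $P=P_n$ on $[0,\infty)$, each with bounded support and an atom at its largest point $M$. We call it \emph{regular} if
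\begin{itemize}
\item[(R1)] $P\to H$ weakly, $M\to D(\infty)$, and $P\log^2(1+z)$ is bounded;
\item[(R2)] either $\bar\gamma<\infty$, or $P\log z$ is bounded below.
\end{itemize}
A sequence of samples $Z_1\ge\dots\ge Z_k$ with $k\to\infty$ is regular if its empirical measures are regular and, when $\gamma_0<0$,
\begin{itemize}
\item[(R3)] $k^{-1}\sum_{i\ge2}(M-Z_i)^{-r}$ is bounded for some $r>2$.
\end{itemize}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. We may take $W_{n-i+1,n}=\Gamma_{n+1}/\Gamma_i$. With $X_i=\Gamma_{k+1}/\Gamma_i$,
\[
Z_i=z_{t_k}(X_i)\,a(t_k)/a(n/k).
\]
For each $k$, the vector $(X_1,\dots,X_k)$ is an ordered standard Pareto sample independent of $t_k$.

\begin{lemma}\label{lem:reg}
Assume Condition \ref{c:ties}. For each $\epsilon>0$ there are events $E_n$ with $\liminf\PP(E_n)\ge1-\epsilon$ such that every choice of outcomes in $E_n$ and of $k=k_n\in K_n$ yields a regular sequence of samples.
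\end{lemma}

\begin{proof}
By the strong law and Egorov's theorem, there is an event of probability at least $1-\epsilon/2$ on which $\Gamma_i/i\to1$ uniformly, $c\le\Gamma_i/i\le C$ for all $i$, and $\Gamma_2/\Gamma_1\ge b$ for a fixed $b>1$. Intersect it with an event of probability at least $1-\epsilon/2$ on which (R2) holds with a fixed bound for all $k\in K_n$.

Along any sequence as in the statement, $kt_k/n\to1$, so $a(t_k)/a(n/k)\to1$. Also $X_{\lceil uk\rceil}\to1/u$ for $u\in(0,1)$. The convergence in \eqref{eq:first} is locally uniform by monotonicity, so $Z_{\lceil uk\rceil}\to D(1/u)$. This gives weak convergence. The rest of (R1) follows from Lemma \ref{lem:potter}(a) and $X_i\le Ck/i$.

For $\gamma_0<0$ and $i\ge2$ we have $X_1\ge bX_i$, hence $M-Z_i\ge c(k/i)^{\gamma_0-\eta}$. So (R3) holds for any $r>2$ with $r(\gamma_-+\eta)<1$.
\end{proof}

Under Condition \ref{c:prior}, a diagonal argument lets us shrink $E_n$ so that (b), and (a) for each fixed $\eta$, hold on $E_n$ for all large $n$. Suppose that a statement holds for large $n$ along every sequence of outcomes and thresholds as in Lemma \ref{lem:reg}. Then for large $n$ it holds on all of $E_n$ and for all $k\in K_n$, since otherwise we could select a sequence that violates it. \emph{It therefore suffices to prove Proposition \ref{prop:mle} and Theorem \ref{thm:main} along regular sequences.}

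We also verify the sufficient condition of Remark \ref{rem:ties}. It gives $-\log Z_i\le C-r\log(1-1/X_i)$ for all $i$ and $k\in K_n$, with probability tending to one. The sum $-\sum_{i\le k}\log(1-1/X_i)$ is Gamma with shape $k$. It exceeds $2k$ with probability at most $(2/e)^k$, which is summable in $k$.

\subsection{Global and local bounds, and proof of Proposition \ref{prop:mle}}

For small $\delta>0$ define
\[
\RR_\delta=\{(\tau,\sigma):\ 1+\tau M>0,\ |\tau-\gamma_0|<\delta,\ |m_0(\tau)-1|<\delta,\ |\sigma-1|<\delta\}.
\]
This is an open rectangle, because $m_0$ is continuous and decreasing.

\begin{lemma}\label{lem:global}
Let $P$ be regular.
\begin{itemize}
\item[(a)] For each $\epsilon>0$, every neighbourhood of $\theta_0$ contains a fixed disc on which $L\ge L_0-\epsilon$ for large $n$.
\item[(b)] For each $\delta>0$, $\limsup_n\sup_{\Theta\setminus\RR_\delta}L<L_0$.
\item[(c)] $\int_\Theta e^{3L}\,\bar w(\gamma)\,\dd\gamma\,\dd\sigma/\sigma$ is bounded.
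\end{itemize}
\end{lemma}

\begin{proof}
(a) On compact sets of parameters with $\tau>\gamma_0$, condition (R1) gives $L\to H\ell_\theta$ uniformly. The limit is continuous there. By monotone convergence it tends to $L_0$ when $\sigma=1$ and $\tau\downarrow\gamma_0$.

We next derive two bounds. For $\tau\le1$, weak convergence gives $m_0(\tau)\ge m_0(1)\ge c$, and $L=-\log\sigma-(1+\gamma)m_0/\sigma$. If $\gamma<-1/2$, then $L$ is finite only for $\sigma>M/2\ge c$. Hence
\begin{equation}\label{eq:b1}
L\le C-\log\sigma-c/\sigma,\qquad\tau\le1 .
\end{equation}
For $\tau>1$ put $g=P\log(1+\tau z)$. Then $g\ge c\log(1+c\tau)$, and
\[
\{1+1/(2\bar\gamma)\}\,g\ge\log\tau-C .
\]
For $\bar\gamma=\infty$ this is (R2). For $0<\bar\gamma<\infty$, use $g\ge P(z>u)\log(1+u\tau)$ with $u$ so small that $P(z>u)\{1+1/(2\bar\gamma)\}\ge1$. Since $L=\log\tau-\log\gamma-g-g/\gamma$,
\begin{equation}\label{eq:b2}
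L\le C-\log\gamma-g/(2\gamma)\le C'-\log g,\qquad\tau>1 .
\end{equation}

(b) Suppose that $\liminf L(\theta_n)\ge L_0$ along a subsequence. By \eqref{eq:b1} and \eqref{eq:b2}, $\theta_n$ stays in a compact subset of $[-1,\infty)\times(0,\infty)$. Let $\theta$ be a limit point. The function $\ell_\theta(z)$ is at most $-\log\sigma$. It is jointly upper semicontinuous in $(\theta,z)$ if the support is taken closed at $\gamma=-1$. The portmanteau theorem gives $\limsup L(\theta_n)\le H\ell_\theta$ along the corresponding subsequence. By the Kullback--Leibler inequality, $H\ell_\theta\le L_0$, with equality only at $\theta_0$.

Hence $\theta_n\to\theta_0$ and $L(\theta_n)\to L_0$. The atom at $M$ forces $1+\tau_nM>0$, and \eqref{eq:L} gives $m_0(\tau_n)\to1$. So $\theta_n\in\RR_\delta$ eventually, which proves (b).

(c) For $\gamma\le0$, use \eqref{eq:b1} and the integrability of $\bar w$. For $0<\tau\le1$, use \eqref{eq:b1} and $\dd\gamma\,\dd\sigma/\sigma=\dd\tau\,\dd\sigma$. For $\tau>1$, use \eqref{eq:b2} and $\dd\gamma\,\dd\sigma/\sigma=\dd\gamma\,\dd\tau/\tau$. Integrating in $\gamma$ leaves $C\int_1^\infty\dd\tau/(\tau g^2)$, which is bounded.
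\end{proof}

Call a sequence $\tau=\tau_n$ \emph{central} if $1+\tau M>0$, $\tau\to\gamma_0$ and $m_0(\tau)\to1$. The next lemma is the key step. It does not require $m_1$ or $m_2$ to be bounded.

\begin{lemma}\label{lem:local}
Let $P$ be regular, $\tau$ central and $\sigma\to1$. Put $e=(m_2(\tau)-\mu_2)_+$. Then $\liminf m_2\ge\mu_2$ and $m_1=\mu_1+o(\sqrt{m_2})$. As quadratic forms,
\[
-\nabla^2L(\tau,\sigma)=(1+o(1))\big\{\wt I+{\rm diag}(2(1+\gamma_0)e,\,0)\big\},
\]
and
\begin{equation}\label{eq:ppp}
-p''(\tau)=(1+o(1))\{\iota+2(1+\gamma_0)e\}\asymp m_2(\tau).
\end{equation}
If $\gamma_0>0$, then $e\to0$.
\end{lemma}

\begin{proof}
Let $\nu(\dd u)=P(z>u)\,\dd u/(1+\tau u)$ on $[0,M)$. Then $m_j=\int v(\tau,u)^j\,\nu(\dd u)$. Fix $u_0<D(\infty)$. On $[0,u_0]$ the density of $\nu$ converges boundedly to that of $H$, and $v(\tau,\cdot)$ converges uniformly. So the part of $m_j$ that comes from $[0,u_0]$ converges, and its limit increases to $\mu_j$ as $u_0\uparrow D(\infty)$. In particular $\liminf m_2\ge\mu_2$.

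Since $m_0\to1$, the remaining mass $\nu(u>u_0)$ tends to $H(u>u_0)$, which can be made arbitrarily small. By the Cauchy--Schwarz inequality, the remaining part of $m_1$ is at most $\{\nu(u>u_0)\,m_2\}^{1/2}$. This proves the claim on $m_1$. If $\gamma_0>0$, then $v\le1/\tau$, so the remaining part of $m_2$ is small as well and $e\to0$.

Let $Q$ be the matrix in braces. We have $m_2=\mu_2+e+o(1)$, so $Q\ge c\,{\rm diag}(m_2,1)$. By \eqref{eq:hess}, the entries $(1,1)$, $(1,2)$ and $(2,2)$ of $-\nabla^2L-Q$ are $o(m_2)$, $o(\sqrt{m_2})$ and $o(1)$. Hence this difference is $o(Q)$ as a quadratic form. Finally, $-p''(\tau)$ is the minimum over $y$ of the form $-\nabla^2L(\tau,m_0(\tau))$ at the vector $(1,y)$. This gives \eqref{eq:ppp}.
\end{proof}

Arguing by contradiction with $\delta\to0$, we obtain $\delta>0$ such that, for large $n$,
\begin{equation}\label{eq:concave}
-\nabla^2L\ge\wt I/2\quad\text{on }\RR_\delta .
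\end{equation}
In particular, $p$ is strictly concave on the $\tau$-side of $\RR_\delta$.

\begin{proof}[Proof of Proposition \ref{prop:mle}]
By upper semicontinuity and Lemma \ref{lem:global}(a,b), $L$ attains its maximum, and for every $\delta$ all maximisers eventually lie in $\RR_\delta$. By \eqref{eq:concave} the maximiser is unique, and it is the only critical point in $\RR_\delta$. Thus $\wh\theta\to\theta_0$, $\wh\sigma=m_0(\wh\tau)$, $p'(\wh\tau)=0$, and $\wh\tau$ is central. The claims on $J_k$ follow from Lemma \ref{lem:local}.
\end{proof}

Up to its last sentence, this proof applies to any regular sequence of measures. It also shows that the maximiser does not depend on $\bar\gamma$ for large $n$.

\subsection{Proof of Theorem \ref{thm:dich}}\label{sec:pfdich}

By the last observation we may take $\bar\gamma=\gamma_0+1$. Since $(X_i)$ is independent of $t_k$, it suffices to replace $t_k$ by an arbitrary deterministic $t=t_n$ with $kt/n\to1$. Lemma \ref{lem:reg} remains valid. By scale equivariance we may normalise by $a(t)$, so that $Z_i=z(X_i)$ with $z=z_t$.

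\emph{Step 1: the capped problem.} Stars refer to the law $P^*$ of $z(X\wedge\kappa)$, and tildes to the empirical law of the $z(X_i\wedge\kappa)$. The sequence $P^*$ is regular by Lemma \ref{lem:potter}(a). So $\theta^*$ is well defined, and $\tau^*$ is central for $P^*$. Put
\[
\tau^\circ=\max\{\tau^*,-1/z(2\kappa)\},\qquad \mathcal I_n=\{\tau:\ |\tau-\gamma_0|\le\delta_n,\ 1+\tau z(2\kappa)\ge0\}.
\]
Then $\tau^\circ\to\gamma_0$. We let $\delta_n\to0$ so slowly that $\delta_n\ge|\tau^\circ-\gamma_0|+k^{-\xi}$ and $\PP(|\wh\tau-\gamma_0|\le\delta_n)\to1$.

Lemma \ref{lem:potter}(c) and dominated convergence give
\[
\sup_{\tau\in\mathcal I_n}|f_j(\tau,z(X\wedge\kappa))-\bar f_j(X)|\to0
\]
in $L^2$ for $j=0,1$, and in $L^1$ for $j=2$. Consequently, uniformly on $\mathcal I_n$,
\begin{equation}\label{eq:ulln}
m_j^*=\mu_j+o(1),\quad \wt m_j=\mu_j+o_\PP(1),\quad (p^*)''=-\iota+o(1),\quad \wt p\,''=-\iota+o_\PP(1).
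\end{equation}
For $j=0,1$, a variance computation gives
\begin{equation}\label{eq:clt}
\sqrt k(\wt m_j-m_j^*)(\tau^\circ)=G_j+o_\PP(1),\qquad G_j=k^{-1/2}\sum_{i=1}^k\{\bar f_j(X_i)-\mu_j\}.
\end{equation}
By \eqref{eq:ulln}, $\tau^\circ$ is central for $P^*$. As $\tau^\circ\ge\tau^*$, concavity gives $(p^*)'(\tau^\circ)\le0$.

\emph{Step 2: a likely event.} Let $x^*=\inf\{x\ge1:1+\tau^*z(x)\le0\}$, with $\inf\emptyset=\infty$. The density of $\log X_1$ is bounded by one, and $X_1/X_2$ is standard Pareto. Given $\epsilon>0$, we can therefore choose $b>1$ such that, for large $n$, with probability at least $1-\epsilon$,
\[
X_1\ge bX_2,\quad 2b\kappa\le X_1\le k\log k,\quad\#\{i:X_i>\kappa\}\le2\log k,\quad X_1\notin[x^*/b^2,\,b^2x^*].
\]
We work on this event. For $\tau\in\mathcal I_n$, Lemma \ref{lem:potter}(c) gives
\begin{equation}\label{eq:cap}
\frac1k\sum_{i:\ X_i>\kappa,\ 1+\tau z(bX_i)\ge0}f_j(\tau,Z_i)=\begin{cases}o(k^{-1/2}),&j=0,1,\\ o(1),&j=2,\end{cases}
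\end{equation}
uniformly in $\tau$.

\emph{Step 3: no overshoot.} On $\OO_n^c$ we have $b^2X_1<x^*$. So $1+\tau^*z(b^2X_1)>0$ and $\tau^\circ=\tau^*$. Every $\tau$ with $|\tau-\tau^*|\le k^{-\xi}$ satisfies $1+\tau z(bX_1)\ge0$. This follows from Lemma \ref{lem:potter}(b) if $\gamma_0\le0$, and it is trivial otherwise. For these $\tau$, the difference $m_j-\wt m_j$ is non-negative and bounded by \eqref{eq:cap}.

By \eqref{eq:hess} and \eqref{eq:ulln}, it follows that $-\nabla^2L=\wt I+o_\PP(1)$ on the disc of radius $k^{-\xi}$ around $(\tau^*,\sigma^*)$. Since $\nabla L^*(\tau^*,\sigma^*)=0$, \eqref{eq:clt} gives
\[
\sqrt k\,\nabla L(\tau^*,\sigma^*)=G+o_\PP(1),\qquad G=((1+\gamma_0)G_1-G_0,\ G_0)^\top .
\]
The vector $G$ is the normalised score of the exact GP sample $D(X_i)$, so $G\to\NN(0,\wt I)$ in distribution. As $\xi<1/2$, the disc contains a critical point of $L$, equal to $(\tau^*,\sigma^*)+k^{-1/2}\{\wt I^{-1}G+o_\PP(1)\}$. The disc lies in $\RR_\delta$, so this point is the maximum likelihood estimator. Hence $J_k=\iota+o_\PP(1)$. The expansion of $\wh\theta_k$ follows from $\gamma=\tau\sigma$, with $\zeta_n=\big(\begin{smallmatrix}1&\gamma_0\\0&1\end{smallmatrix}\big)\wt I^{-1}G$.

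\emph{Step 4: overshoot.} On $\OO_n$ we have $X_1>b^2x^*$. This forces $\gamma_0\le0$ and $\tau^\circ\le-1/z(X_1/b)$. Since $\wh\tau>-1/z(X_1)$, Lemma \ref{lem:potter}(b) gives $\wh\tau-\tau^\circ\ge k^{-\xi}$. By \eqref{eq:clt}, $\wt p\,'(\tau^\circ)\le O_\PP(k^{-1/2})$. Then \eqref{eq:ulln} gives $\wt p\,'(\wh\tau)\le-ck^{-\xi}$, outside an event of vanishing probability.

On the other hand, $p'(\wh\tau)=0$. As $m_0\ge\wt m_0$ and $m_0(\wh\tau)\to1$, formula \eqref{eq:L} gives $p'-\wt p\,'\le C(m_1-\wt m_1)$ at $\wh\tau$. Hence $(m_1-\wt m_1)(\wh\tau)\ge ck^{-\xi}$. For $i\ge2$ we have $1+\wh\tau z(bX_i)>0$, so by \eqref{eq:cap} these observations contribute only $o(k^{-1/2})$. Therefore
\[
f_1(\wh\tau,M)\ge ck^{1-\xi}.
\]
Let $v=v(\wh\tau,M)$. From \eqref{eq:f} and $M\le k^{2\eta}$ we get $v\{1+\log(1+v)\}\ge ck^{1/2+2\eta}$. Thus $v/\sqrt k\to\infty$. By \eqref{eq:f} again, $m_2(\wh\tau)\ge cv^2/k\to\infty$. So $J_k\to\infty$ by \eqref{eq:ppp}. As $\epsilon$ was arbitrary, the theorem follows. \qed

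\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:det}}

We work along a regular sequence of samples and drop the index $k$. Fix $\delta$ such that \eqref{eq:concave} holds and $1/2\le w\le2$ on $\RR_\delta$.

\emph{Step 1: contraction.} Write $e^{kL}=e^{(k-3)L}e^{3L}$. Use Lemma \ref{lem:global}(b,c) for the integral outside $\RR_\delta$, and Lemma \ref{lem:global}(a) for the normalising constant. This shows that $\Upsilon$ is proper and that
\begin{equation}\label{eq:out}
\Upsilon(\RR_\delta^c)\le e^{-ck}.
\end{equation}
On $\RR_\delta$ the posterior is proportional to $we^{kL}\,\dd\tau\,\dd\sigma$. Let $\lambda_0$ be the smallest eigenvalue of $\wt I/2$, and use polar coordinates around $(\wh\tau,\wh\sigma)$, with radius $r$. By \eqref{eq:concave}, along each ray $e^{kL}\one_{\RR_\delta}$ equals $e^{-k\lambda_0r^2/2}$ times a non-increasing function. So under the law proportional to $e^{kL}\one_{\RR_\delta}$, the radius is stochastically smaller than under the Gaussian weight $e^{-k\lambda_0r^2/2}$. Thus $r>\varepsilon$ has probability at most $e^{-k\lambda_0\varepsilon^2/2}$. The weight $w$ costs a factor of at most $4$. Since $\|\theta-\wh\theta\|\le C(\gamma_0)\,r$ on $\RR_\delta$, the contraction bound follows from this and \eqref{eq:out}.

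\emph{Step 2: the profile.} Passing to a subsequence, assume that $\omega_k\to\omega$. Then $\iota/J\to1-\omega$, and $q_{\omega_k}\to q_\omega$ in total variation. Define
\[
\tau_T=\wh\tau+T/\sqrt{kJ},\qquad\psi_n(T)=k\{p(\tau_T)-p(\wh\tau)\},
\]
with $\psi_n(T)=-\infty$ if $\tau_T$ is not in the $\tau$-side of $\RR_\delta$. Then $\psi_n$ is concave and $\psi_n(0)=\psi_n'(0)=0$. We claim that, locally uniformly on $\{q_\omega>0\}$,
\begin{equation}\label{eq:psi}
\tau_T\text{ is central},\qquad m_2(\tau_T)=O(J),\qquad\psi_n(T)\to\log\{q_\omega(T)/q_\omega(0)\}.
\end{equation}

\emph{Case $\gamma_0\ge0$.} Let $v=v(\wh\tau,M)$. By \eqref{eq:ppp} and \eqref{eq:f},
\[
kJ/v^2\ge c\max\{k/v^2,\ \min(v,M)\}\to\infty,
\]
because $k\to\infty$ and $M\to\infty$. Uniformly in $u\in[0,M]$ and bounded $T$, it follows that
\[
\frac{1+\tau_Tu}{1+\wh\tau u}=1+\frac{T\,v(\wh\tau,u)}{\sqrt{kJ}}\to1 .
\]
So $m_j(\tau_T)/m_j(\wh\tau)\to1$ for $j=0,1,2$, and $\tau_T$ is central. By \eqref{eq:ppp}, $\psi_n''(T)=p''(\tau_T)/J\to-1$. Integrating twice gives \eqref{eq:psi}.

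\emph{Case $\gamma_0<0$.} Let $\tau\to\gamma_0$ with $x:=\tau+1/M>0$. Then $x\to0$. For $z<M$ and $j\le2$ we have $v(\tau,z)\le M^2/(M-z)$ and $f_j\le C(1+v)^2$. So (R3) provides uniform integrability, and $k^{-1}\sum_{i\ge2}f_j(\tau,Z_i)\to\mu_j$. For the largest observation, $v(\tau,M)=1/x$, and
\[
f_0(\tau,M)=\frac{\log(Mx)}\tau,\qquad f_2(\tau,M)=\int_0^{1/x}\frac{y^2\,\dd y}{1+|\tau|y}\sim\frac1{2|\gamma_0|x^2}.
\]
Put $\wh x=\wh\tau+1/M$. The formula for $f_0$ shows that $\tau$ is central whenever $\log(x/\wh x)$ is bounded. For such $\tau$, \eqref{eq:ppp} becomes
\[
-p''(\tau)=(1+o(1))\Big(\iota+\frac\beta{kx^2}\Big).
\]
At $\tau=\wh\tau$ this gives $\beta/(kJ\wh x^2)\to\omega$. At $\tau=\tau_T$ we therefore have $x/\wh x\to1+T\sqrt{\omega/\beta}$. Where this limit is positive,
\[
-\psi_n''(T)\to1-\omega+\frac{\omega}{(1+T\sqrt{\omega/\beta})^2}=-(\log q_\omega)''(T).
\]
Integrating twice gives \eqref{eq:psi}. Where the limit is negative, $\psi_n=-\infty$ near $T$ for large $n$.

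\emph{Step 3: the joint density.} The coordinates \eqref{eq:TS} are affine in $\theta$, and $\tau=\tau_{T/\sigma}$. Restricted to $\RR_\delta$, the posterior density of $(T,S)$ is proportional to $(w/\sigma)e^{k(L-L(\wh\theta))}$. By \eqref{eq:L},
\begin{equation}\label{eq:split}
k\{L-L(\wh\theta)\}=\psi_n(T/\sigma)-k(\log y+1/y-1),\qquad y=\sigma/m_0(\tau).
\end{equation}
Fix $(T,S)$ with $q_\omega(T)>0$. Then $\theta\to\theta_0$ and $w/\sigma\to1$. Lemma \ref{lem:local}, \eqref{eq:psi} and $m_0'=-m_1$ give
\[
m_0(\tau)=\wh\sigma-\{\mu_1+o(\sqrt J)\}(\tau-\wh\tau).
\]
Hence $\sqrt k(y-1)\to S$, and \eqref{eq:split} tends to $\log\{q_\omega(T)/q_\omega(0)\}-S^2/2$. In the interior of $\{q_\omega=0\}$ the density is eventually zero.

It remains to dominate. By concavity and \eqref{eq:psi}, $\psi_n(T)\le C-c|T|$. So \eqref{eq:split} is at most $C-c|T|$ on $\RR_\delta$. By \eqref{eq:concave} it is also at most $-cS^2$. Averaging these two bounds gives an integrable majorant for the density. Dominated convergence and \eqref{eq:out} yield convergence to $q_\omega\otimes\phi$ in total variation.

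\emph{Step 4: the classical limit.} Inverting \eqref{eq:TS} gives
\begin{equation}\label{eq:inv}
\sqrt k(\gamma-\wh\gamma)=\wh\tau S+(1-\mu_1\wh\tau)\frac T{\sqrt J},\qquad\sqrt k(\sigma-\wh\sigma)=S-\mu_1\frac T{\sqrt J}.
\end{equation}
If $J\to\iota$, then $\omega=0$. The linear map \eqref{eq:inv} then converges to an invertible map that sends $\phi\otimes\phi$ to $\NN(0,I^{-1})$. So $\Delta\to0$.

Suppose instead that $J\to J_\infty\in(\iota,\infty]$ along a subsequence, and consider $\sqrt k(\gamma-\wh\tau\sigma)=T/\sqrt J$. Under $\NN(c,I^{-1}/k)$, for any centre $c$, this variable is normal with variance tending to $1/\iota$. If $J_\infty<\infty$, its posterior limit is either carried by a half-line or normal with variance $1/J_\infty$. So $\Delta$ stays away from zero. If $J_\infty=\infty$, it tends to zero in posterior probability, and the total variation distance tends to one uniformly in $c$.

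Thus, along regular sequences, $\Delta\to0$ if and only if $J\to\iota$. Together with Lemma \ref{lem:reg} and Proposition \ref{prop:mle}, this proves Theorem \ref{thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor:det}]
The first item follows from Theorem \ref{thm:dich}, the limit shape and Step 4. By \eqref{eq:inv}, the posterior of $\sqrt k(\gamma-\wh\gamma)$ tends weakly to $\NN(0,(1+\gamma_0)^2)$ if $J\to\iota$, and to $\NN(0,\gamma_0^2)$ if $J\to\infty$. This gives the length.

If $N_n=o_\PP(1)$, the endpoints of $\mathcal C_n$ are $\wh\gamma\pm u_\alpha(1+\gamma_0)/\sqrt k+o_\PP(k^{-1/2})$. Theorem \ref{thm:dich} then gives the coverage of $\gamma^*$. Put $b_n=\sqrt k(\gamma^*-\gamma_0)/(1+\gamma_0)$, which is independent of $\zeta_n$. With $\Phi$ the standard normal distribution function,
\[
\PP(\gamma_0\in\mathcal C_n)=\EE\{\Phi(u_\alpha-b_n)-\Phi(-u_\alpha-b_n)\}+o(1).
\]
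The integrand equals $1-\alpha$ at $b_n=0$ and is strictly decreasing in $|b_n|$. This proves the last claim.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:second} and Corollary \ref{cor:adapt}}

We use the following consequence of the uniform inequality in \cite[Theorem 2.3.6]{dHF}. Under Condition \ref{c:second}, for large $t$ and all $x\ge1$,
\[
|z_t(x)-D(x)|\le C|A(t)|\,x^{\gamma_++\eta}.
\]
If $\gamma_0<0$, the convergence in Condition \ref{c:second} is moreover uniform on $[1,\infty]$, with a bounded limit.

For $\gamma_0<0$ we replace $a$ by $|\gamma_0|V$, where $V=U(\infty)-U$. Since $K(\infty)=1/\{\gamma_0(\gamma_0+\rho)\}$, this multiplies $a$ by $1-A/(\gamma_0+\rho)+o(A)$. The change affects none of the assertions. Now $1+\gamma_0z_t(x)=V(tx)/V(t)$, and $K$ becomes
\[
K(x)+\frac{D(x)}{\gamma_0+\rho}=\frac{x^{\gamma_0}}{\gamma_0+\rho}\,\frac{x^\rho-1}\rho ,
\]
which we still denote by $K$.

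For every $\gamma_0$, Lemma \ref{lem:potter}(a) now gives $1+\gamma_0z_t(x)\ge cx^{\gamma_0-\eta}$. We bound the integrand of $f_j$ between $D(x)$ and $z_t(x)$ and obtain
\begin{equation}\label{eq:bias}
|f_j(\gamma_0,z_t(x))-\bar f_j(x)|\le C|A(t)|\,x^{2\xi},\qquad j=0,1 .
\end{equation}

\emph{Step 1: rates.} Let $N(u)=\#\{i:\Gamma_i\le u\}$. By the law of the iterated logarithm, almost surely $|N(u)-u|\le C\{u\log\log(u+e^e)\}^{1/2}$ for all $u>0$, with a random $C$. For $j=0,1$ we have $0\le\bar f_j'(y)\le Cy^{\xi-1}$. Hence, almost surely,
\[
\sum_{i=1}^k\bar f_j(X_i)-\Gamma_{k+1}\mu_j=\int_1^\infty\Big\{N\Big(\frac{\Gamma_{k+1}}y\Big)-\frac{\Gamma_{k+1}}y\Big\}\bar f_j'(y)\,\dd y=O\big(\sqrt{k\log\log k}\big).
\]
Let $\varrho_k$ be the denominator in \eqref{eq:unifrate}, and normalise the excesses by $a(t_k)$. On the events $E_n$ the averages $k^{-1}\sum_iX_i^{2\xi}$ are bounded. So \eqref{eq:bias} gives $m_j(\gamma_0)=\mu_j+O_\PP(\varrho_k)$ for $j=0,1$, uniformly in $k\in K_n$. Thus $(\gamma_0,1)\in\RR_\delta$, and \eqref{eq:concave} yields
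\[
\|(\wh\tau,\wh\sigma)-(\gamma_0,1)\|\le C\|\nabla L(\gamma_0,1)\|=O_\PP(\varrho_k).
\]
By \eqref{eq:incr} and Condition \ref{c:second},
\[
a(t_k)/a(n/k)=(kt_k/n)^{\gamma_0}+O_\PP(|A(n/k)|)=1+O_\PP(\varrho_k),
\]
again uniformly. This proves \eqref{eq:unifrate}.

For a single sequence $k$, the central limit theorem replaces the law of the iterated logarithm and gives $\|\wh\theta_k-\theta_0\|=O_\PP(k^{-1/2}+|A_n|)$. The contraction rate follows from Theorem \ref{thm:main} with $\varepsilon=\varepsilon_n/2$.

\emph{Step 2: the penultimate parameter.} Return to the setting of Section \ref{sec:pfdich}. By Lemma \ref{lem:potter}(c), the cap changes $\EE f_j(\gamma_0,z(X))$ by $O(\kappa^{\xi-1})=o(k^{-1/2})$ for $j=0,1$. So \eqref{eq:bias} and dominated convergence give
\[
m_j^*(\gamma_0)=\mu_j+(d_j+o(1))A_n+o(k^{-1/2}),\qquad d_j=\EE\{K(X)D(X)^jX^{-(j+1)\gamma_0}\}.
\]
Applying \eqref{eq:concave} to $P^*$, we get $\gamma^*-\gamma_0=O(|A_n|)+o(k^{-1/2})$. If $\gamma_0>0$, then $\tau^*>0$ eventually and $\OO_n$ is empty.

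Assume from now on that $\gamma_0\le0$. Direct integration gives
\begin{align*}
d_0&=\frac1{(1-\rho)(\gamma_0+\rho)},&d_1&=\frac{(2+\gamma_0-\rho)\,d_0}{(1+\gamma_0)(1+\gamma_0-\rho)}&&\text{if }\gamma_0<0,\\
d_0&=\frac1{1-\rho},&d_1&=\frac{3-2\rho}{(1-\rho)^2}&&\text{if }\gamma_0=0 .
\end{align*}
Set $c_0=(1-\rho)^{-2}$ when $\gamma_0=0$. In both cases $(1+\gamma_0)d_1-(1+\mu_1)d_0=\iota c_0$. So by \eqref{eq:L},
\[
(p^*)'(\gamma_0)=(\iota c_0+o(1))A_n+o(k^{-1/2}).
\]
The interval $\mathcal I_n$ contains $\gamma_0$, and $\tau^\circ$ maximises $p^*$ on it. By \eqref{eq:ulln},
\[
\tau^\circ=\max\{\gamma_0+e_n,\,-1/z(2\kappa)\},\qquad e_n=(c_0+o(1))A_n+o(k^{-1/2}).
\]

\emph{Step 3: the overshoot probability.} With probability tending to one, $X_1>4\kappa$, and then $-1/z(2\kappa)<-1/M$. On this event $\OO_n=\{-e_n\ge\gamma_0+1/M\}$. Since $\gamma_0\ge-1/z(2X_1)$, Lemma \ref{lem:potter}(b) gives
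\[
\gamma_0+1/M\ge cX_1^{-\gamma_--3\eta}.
\]
Also $k/X_1$ tends in distribution to a standard exponential variable. As $\eta$ can be taken arbitrarily small, $\PP(\OO_n)\to0$ whenever $k^rA_n=O(1)$ with $r>\gamma_-$. The coverage claim now follows from Step 2 and Corollary \ref{cor:det}.

The same lower bound absorbs the term $o(k^{-1/2})$ in $e_n$. Up to an event of vanishing probability,
\begin{equation}\label{eq:O}
\OO_n=\big\{-(c_0+o(1))A_n\ge(1+o_\PP(1))(\gamma_0+1/M)\big\}.
\end{equation}

Let $\gamma_0<0$ and $\rho<0$. Then $V(tx)/V(t)=x^{\gamma_0}+O(|A(t)|)$ uniformly on $[1,2]$, and $\sum_{l\ge0}|A(2^lt)|\to0$. Hence $V(tx)/V(t)\sim x^{\gamma_0}$ uniformly in $x\ge1$. Therefore $\gamma_0+1/M=(1+o_\PP(1))|\gamma_0|X_1^{\gamma_0}$. The stated formula follows from \eqref{eq:O} and the exponential limit of $k/X_1$.

Let $\gamma_0=0$. Then $U(tX_1)-U(n)=O_\PP(a(n))$ and $U(t)-U(n/k)=o(a(n/k))$. Since $D(x)=\log x$ is unbounded in both directions, \eqref{eq:first} shows that $U(n)-U(n/k)$ is of larger order than both $a(n)$ and $a(n/k)$. Hence $M=(1+o_\PP(1))\{U(n)-U(n/k)\}/a(n/k)$, and \eqref{eq:O} gives the criterion in terms of $\Lambda_n$. \qed

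\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Work on an event of probability close to one on which the maximum in \eqref{eq:unifrate} is at most $C$. Let $k_*=\lfloor(cr_nn^s)^{2/(1+2s)}\rfloor$, which lies in $K_n$ for large $n$. If $c$ is small enough, then for large $n$
\[
|\wh\gamma_l-\gamma_0|\le r_n/(2\sqrt l)\quad\text{for all }l\in K_n\text{ with }l\le k_* .
\]
Hence $\wh k\ge k_*$, and $|\wh\gamma_{\wh k}-\gamma_0|\le3r_n/(2\sqrt{k_*})$. Now
\[
r_n/\sqrt{k_*}\asymp(r_n^2/n)^{s/(1+2s)}=o\big(C_n(\log\log n/n)^{s/(1+2s)}\big),
\]
and $\wh k^{-1/2}\le k_*^{-1/2}$ is smaller still. The contraction bound of Theorem \ref{thm:main}, applied at $\wh k$, completes the proof.
\end{proof}

\end{document}
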